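# Optimal Communication for Vertical Federated Learning with Nonconvex Losses and a Strongly Convex Average

Claude

*Autonomous unpublished manuscript*

## Abstract

In vertical federated learning, workers hold different features of the same $s$ samples. For linear models, Stanko et al. (2024) proposed an accelerated method that exchanges $\tilde O(s+\sqrt{s\kappa})$ scalars. Here $\kappa$ is the mean smoothness constant of the losses divided by the strong convexity constant of their average. Their assumptions allow nonconvex losses, although their proof uses convexity.

We determine the communication complexity when the losses may be nonconvex. Suppose that the labels are public, $\kappa\ge\sqrt s$, and the accuracy lies between an inverse polynomial and $10^{-3}$. In the worst case over the number of features, the complexity is $\min\{s^{4/5}\kappa^{2/5},s^2\}$ bits per worker, up to polylogarithmic factors. The lower bound holds for every randomized interactive protocol, and hence for every compressor, already with two workers and quadratic losses. At $\kappa=s$ it gives $s^{6/5}$ in place of $s$. The matching algorithm improves on the rate $s^{3/4}\sqrt\kappa$ of `Katyusha X`.

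## 1 Introduction

Training data are often split among parties that cannot pool them. In the horizontal regime each party has some of the samples. In the vertical regime each has some of the features, so even a single prediction requires communication. Compression reduces this traffic, and it is natural to ask how far the reduction can go.

Stanko et al. [23] combined compression with acceleration for the problem

$$\min_{x\in\mathbb R^d}\Big[f(x):=\frac1s\sum_{j=1}^s\ell_j(\langle a_j,x\rangle)\Big].\tag{1}$$

The matrix $A=(A_1,\dots,A_n)$ with rows $a_j$ is divided by columns among $n$ workers. Their method `DVPL-Katyusha` sums partial predictions for randomly chosen samples. Its rate $\tilde O(s+\sqrt{s\kappa})$ is stated for smooth losses with a strongly convex average [23, A3, A4, Corollary 2].

The variance bound behind this rate applies co-coercivity to each loss, which needs each loss to be convex. The distinction matters. For example, computing the top singular vectors of a cross-covariance matrix by shift-and-invert leads to (1) with nonconvex losses. We ask what the best rate is under the assumptions as stated, and we allow any algorithm.

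**Definition 1.** In a *protocol*, worker $i$ knows $A_i$, the losses (including labels) and the problem constants. Workers use shared randomness and arbitrary local computation, and exchange bits for any number of rounds. As usual, silence carries no information. Worker $i$ outputs its block of a vector $\hat x$.

The *cost* is the worst-case number of bits sent and received by the busiest worker. The protocol has *accuracy* $\varepsilon$ if, on every instance, with probability at least $2/3$,

$$f(\hat x)-f(x^*)\le\varepsilon\max\{1,\ f(0)-f(x^*)\}.$$

A lower bound in this model covers every compressor, whether biased or unbiased, correlated or independent. It also covers both the absolute and the relative error criterion.

**Table 1.** Bounds for (1), without logarithmic factors.

| Losses | Reference | Communication | Type |
|---|---|---|---|
| Convex | `DVPL-Katyusha` [23] | $s+\sqrt{s\kappa}$ | upper |
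| Possibly nonconvex | `Katyusha X` [1] ⁽¹⁾ | $s+s^{3/4}\sqrt\kappa$ | upper |
| Possibly nonconvex | **Theorem 1** | $\min\{s+s^{4/5}\kappa^{2/5},\ s^2\}$ | upper |
| Possibly nonconvex | **Theorem 2** ⁽²⁾ | $\min\{s^{4/5}\kappa^{2/5},\ s^2\}$ | lower, all protocols |

⁽¹⁾ For equal smoothness constants, with one scalar per component gradient. ⁽²⁾ For $\kappa\ge\sqrt s$.

### 1.1 Related works

**Vertical regime.** Compressed vertical methods are analysed in [3, 23, 24]. Chen, Luo and Zhang [5] proved round lower bounds for feature-partitioned methods whose iterates stay in prescribed linear spans. Their result does not constrain arbitrary messages.

**Sums of nonconvex functions.** The rate $s+s^{3/4}\sqrt\kappa$ comes from [1, 8, 22]. Zhou and Gu [27] showed that it is optimal for linear-span methods on general average-smooth components. Our algorithm goes below it by using the linear model and local computation. Its ingredients are known: SVRG [14], accelerated proximal iterations [7, 15] and randomized range finding [12]. Low-rank approximation was combined with SVRG for ridge regression in [10].

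**Lower bounds.** The bit complexity of distributed linear algebra is studied in [9, 25]. The quadratic bound of [25] concerns exact solutions, with no bound on the condition number. For matrix-vector queries see [2, 6]. As in [2], our hard matrices have eigenvalues crowded near zero.

The closest communication results concern the Gap-Hamming problem [4, 11] and its exact version [17], where the inner product is promised to take prescribed values. We need a promise on an entire matrix product. Estimation of a population cross-covariance [16] is a different task. Two ideas in our proof are borrowed. Giving each party private coordinates follows Razborov [18], and comparing the entropies of successive random linear measurements follows Reeves and Pfister [19].

### 1.2 Our contributions

• **A lower bound for all protocols.** For $\kappa\ge\sqrt s$, two workers and quadratic losses require $\tilde\Omega(\min\{s^{4/5}\kappa^{2/5},s^2\})$ bits. Thus no algorithm attains the rate of [23] on the whole class described by its assumptions.

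• **A matching algorithm.** `DVPD-SVRG` (`Distributed Vertically Partitioned Deflated SVRG`) attains this bound, up to logarithms, for any number of workers and any smooth losses with a strongly convex average.

• **A lower bound for matrix products.** Two parties hold $3m\times k$ matrices $X$ and $Y$, with $k$ between $\log m$ and $m/\operatorname{polylog}m$. We show that a constant-factor test on a resolvent trace of $X^TY$ requires nearly as many bits as the matrices have entries (Theorem 3). The proof runs a random walk inside the rectangles of the protocol.

### 1.3 Technical preliminaries

**Notations.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\operatorname{col}$ for the column space. For $z\in\mathbb R^s$, the vector $\ell'(z)$ has entries $\ell_j'(z_j)$. Logarithms are natural, and $c,c_1,c_2$ are absolute constants. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide polylogarithmic factors.

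An *AllReduce* gives every worker the sum of one number from each worker. On a binary tree, with $b$-bit numbers, it costs $O(b+\log n)$ bits per worker.

## 2 Vertical Case

We use the following assumptions on (1).

**A 1.** Each $\ell_j'$ is $1$-Lipschitz and $|\ell_j'(0)|\le1$. In particular, the $j$-th term of (1) is $L_j$-smooth with $L_j=\|a_j\|^2$.

**A 2.** The function $f$ is $\mu$-strongly convex, and $\bar L:=\frac1s\sum_jL_j\le\kappa\mu$.

In this section we rescale $x$ and divide $A$ by $\sqrt{s\mu}$. Then $\tilde f(x)=\sum_j\ell_j((Ax)_j)$ is $1$-strongly convex and $\|A\|_F^2\le\kappa$. Hence $\tilde f$ is $\kappa$-smooth and $\|x^*\|\le\sqrt{s\kappa}$.

### 2.1 Introduction of `DVPD-SVRG`

The workers first agree on a projector $P$ of rank at most $k$ that captures the leading part of $A$, and they all learn $PAA^T$. Every iterate has the form $x=A^T\alpha$, with $\alpha\in\mathbb R^s$ known to all. Each worker can therefore compute its own block of $x$, as well as $PAx=PAA^T\alpha$, without communication. Only the remaining part of the predictions has to be sampled.

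**Algorithm 1** `DVPD-SVRG` (for $\kappa\le s^3$)

**Input:** $k=\lceil(\kappa/\sqrt s)^{2/5}\rceil$, $\rho=k^2$, $\eta=1/(c_2s\rho)$, $\theta=\frac{\sqrt{1+\rho}-1}{\sqrt{1+\rho}+1}$, loop lengths $T$ and $J$, and $x^0=y^0=0$.

1. AllReduce $A\Psi$ for a standard Gaussian $\Psi\in\mathbb R^{d\times k}$. Let $U$ be an orthonormal basis of the column space of the result, and let $P=UU^T$.
2. AllReduce $AA^TU$ and all $\|a_j\|^2$. Set $p_j\propto\|a_j\|^2+\kappa/s$.
3. For $t=1,\dots,T$:
   - Set $x\gets y^{t-1}$ and run $J$ epochs. An epoch sets $w\gets x$, AllReduces $Aw$, and repeats the following $\lceil4c_2s\rceil$ times:
     - compute $z\gets Aw+PA(x-w)$ locally;
     - draw a common $j\sim p$ and AllReduce $\langle a_j,x\rangle$;
     - set $r\gets\ell'(z)$, then add $\big(\ell_j'(\langle a_j,x\rangle)-\ell_j'(z_j)\big)/p_j$ to $r_j$;
     - update $x\gets x-\eta\big(A^Tr+\rho(x-y^{t-1})\big)$.
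   - Set $x^t\gets x$ and $y^t\gets x^t+\theta(x^t-x^{t-1})$.
4. Output $x^T$.

### 2.2 Convergence results

The following variance bound does not use convexity.

**Lemma 1.** With probability at least $0.9$ over $\Psi$, every inner step with exact sums satisfies

$$\mathbb E_j[A^Tr]=\nabla\tilde f(x),\qquad\mathbb E_j\|A^Tr-\nabla\tilde f(x)\|^2\le c_1\frac{\kappa^2}{k}\|x-w\|^2 .$$

Sharing $P$ and $PAA^T$ costs $O(sk)$ scalars. The lemma allows proximal problems with $\rho\approx\kappa/\sqrt{sk}$ to be solved with $\tilde O(s)$ scalars each, and $\tilde O(\sqrt\rho)$ such problems suffice. Our choice of $k$ balances the two costs.

**Theorem 1.** Under A1 and A2, for every $n$ and every $\varepsilon\in(0,1/2)$, there is a protocol with accuracy $\varepsilon$ and cost

$$O\Big(\min\{s+s^{4/5}\kappa^{2/5},\ s^2\}\,\log^3\frac{ns\kappa}{\varepsilon}\Big).$$

## 3 Lower Bound

### 3.1 Complexity results

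**Theorem 2.** Let $s$ be sufficiently large, $\kappa\ge\sqrt s$ and $n\ge2$. Every protocol with accuracy $10^{-3}$ on all instances satisfying A1 and A2 has cost at least

$$\min\{s^{4/5}\kappa^{2/5},\ s^2\}\,/\log^{77}s .$$

This holds even for quadratic losses, with all features held by two workers.

We have not optimized the power of the logarithm.

**Corollary 1.** Suppose that $\kappa\ge\sqrt s$, $\varepsilon\le10^{-3}$, $n\ge2$, and that $n,\kappa,1/\varepsilon$ are at most polynomial in $s$. Then the optimal cost under A1 and A2 is $\tilde\Theta(\min\{s^{4/5}\kappa^{2/5},s^2\})$.

For $s^{1/2+c}\le\kappa\le s^{3-c}$ this exceeds $s+\sqrt{s\kappa}$ by a polynomial factor. Convexity of the individual losses therefore cannot be dropped from [23, Corollary 2], whatever algorithm or compressor is used, as long as scalars have polylogarithmic length. Theorem 2 says nothing against that rate when the losses are convex.

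In the hard instances, the lower bound equals $sd$ up to logarithms. On these instances, no protocol is substantially cheaper than sending the data.

### 3.2 Trace testing

For integers $m$ and $k$, put

$$\tau=\log m,\qquad\lambda=\sqrt{mk}/\tau^7,\qquad\Phi_0=\tau k^2 .$$

Alice holds $X\in\mathbb R^{3m\times k}$ and Bob holds $Y\in\mathbb R^{3m\times k}$. Define

$$M=\frac{X^TY}{\lambda},\qquad H=\begin{pmatrix}I&M\\M^T&I\end{pmatrix},\qquad\Phi=\begin{cases}\operatorname{tr}H^{-1},&\|M\|<1,\\+\infty,&\text{otherwise.}\end{cases}$$

**Theorem 3.** Let $m$ be a sufficiently large multiple of $4$, and let $\tau\le k\le m/\tau^{26}$. Suppose that, whenever $\|X\|,\|Y\|\le3\sqrt m$, a randomized two-party protocol

- accepts if $\Phi\le\Phi_0$, and
- rejects if $2\Phi_0<\Phi\le4\Phi_0$,

with error at most $m^{-10}$. Then it uses more than $mk/\tau$ bits.

Here is the idea of the proof. We condition Gaussian inputs on the rare event $\|M\|<1$. A cheap protocol leaves each party a direction in which its matrix can still move. We let Alice resample her matrix in her direction, a little at a time, without changing the transcript.

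Accepting transcripts put almost no mass on $2\Phi_0<\Phi\le4\Phi_0$, and the steps are too short to jump over this region. The walk is therefore trapped, and its total displacement is almost orthogonal to a certain vector of Bob's. This is impossible, because Bob's vector can move as well.

## Impact Statement

This work is theoretical. It concerns the amount of communication and gives no privacy guarantee.

# Supplementary Material

## A Auxiliary Lemmas

**Lemma 2** ([26]; the last claim is from [20]). A standard Gaussian $p\times k$ matrix has norm at most $\sqrt p+\sqrt k+t$ with probability at least $1-2\exp(-t^2/2)$. Conditioning a centered Gaussian vector on a symmetric convex set does not decrease the probability of another symmetric convex set.

**Lemma 3** (standard). Let $\vartheta$ be uniform on the unit sphere of $\mathbb R^p$. For any matrix $T$, square matrix $B$ and $R\succeq0$,

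$$\Pr\big(\sqrt p\,\|T\vartheta\|>t\|T\|_F\big)\le2\exp(-ct^2),$$

$$\operatorname{Var}(\vartheta^TB\vartheta)\le\frac{2\|B\|_F^2}{p^2},\qquad\mathbb E(\vartheta^TR\vartheta)^2\le3\Big(\frac{\operatorname{tr}R}{p}\Big)^2 .$$

**Lemma 4** ([26, Theorem 9.1.1], applied to an ellipsoid). For a standard Gaussian $\Psi\in\mathbb R^{d\times k}$,

$$\mathbb E\sup_{\|z\|\le1}\big|\|\Psi^TA^Tz\|-\sqrt k\,\|A^Tz\|\big|\le c\|A\|_F.$$

**Lemma 5** (a special case of [21, Proposition 4]). Let $\phi$ be $L$-smooth and $\nu$-strongly convex, with minimum $\phi^*$, and let $\gamma=\nu/L$. Starting from $y^0=x^0$, iterate

$$x^t=y^{t-1}-\frac{\nabla\phi(y^{t-1})+e_t}{L},\qquad y^t=x^t+\frac{1-\sqrt\gamma}{1+\sqrt\gamma}(x^t-x^{t-1}).$$

If $\|e_i\|\le\bar e$ for all $i\le t$, then

$$\sqrt{\phi(x^t)-\phi^*}\le(1-\sqrt\gamma)^{t/2}\sqrt{2(\phi(x^0)-\phi^*)}+2\bar e\sqrt{2/(\nu\gamma)}.$$

## B Upper bound

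Let $\Gamma=ns\kappa/\varepsilon$. In this section, *polynomial* means $\Gamma^{O(1)}$. Each AllReduce uses $O(\log\Gamma)$ bits. Summands are clipped to a polynomial range and rounded to a sufficiently small inverse polynomial.

**Proof of Lemma 1.** With probability $0.99$, no clipping occurs in line 1. A unit vector $z\perp\operatorname{col}U$ then satisfies $\|\Psi^TA^Tz\|\le1$, since only rounding error remains. Lemma 4 and Markov's inequality give $\|(I-P)A\|^2=O(\kappa/k)$ with total probability at least $0.9$.

The rounded weights satisfy $p_j\ge\|a_j\|^2/(3\kappa)$ and $p_j\ge1/(5s)$. Unbiasedness is immediate. Since $Ax-z=(I-P)A(x-w)$, the variance is at most

$$\sum_j\frac{\|a_j\|^2}{p_j}\big((Ax)_j-z_j\big)^2\le3\kappa\|(I-P)A\|^2\|x-w\|^2.\qquad\square$$

**Proof of Theorem 1.** First let $\kappa\le s^3$. Then $k\le s$, $\kappa^2/k\le s\rho^2$ and $\kappa\le s\rho$. Condition on the event of Lemma 1. For now, assume that rounding changes $A^Tr$ by at most $\zeta$, an inverse polynomial.

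*Inner loop.* Fix $y=y^{t-1}$ and let $\bar x$ minimize $\tilde f+\frac\rho2\|\cdot-y\|^2$. Put $a=\eta\rho=1/(c_2s)$, with $c_2\ge\max\{2,100c_1\}$. Then $\eta(\kappa+\rho)\le1$, so an exact gradient step contracts the distance to $\bar x$ by the factor $1-a$.

By Lemma 1, the step has variance at most $\frac a{100}\|x-w\|^2$. Young's inequality gives, for the next iterate $x^+$,

$$\mathbb E\|x^+-\bar x\|^2\le\Big(1-\frac{24a}{25}\Big)\|x-\bar x\|^2+\frac a{25}\|w-\bar x\|^2+2a\zeta^2 .$$

An epoch has at least $4/a$ steps, so it ends with $\mathbb E\|x-\bar x\|^2\le\frac12\|w-\bar x\|^2+3\zeta^2$. Since $\|y-\bar x\|\le\|y-x^*\|$,

$$\mathbb E\|x^t-\bar x\|^2\le2^{-J}\|y-x^*\|^2+6\zeta^2.\tag{2}$$

*Outer loop.* Let $\phi(y)=\min_x\{\tilde f(x)+\frac\rho2\|x-y\|^2\}$. This function is $\rho$-smooth and $\frac\rho{1+\rho}$-strongly convex, has minimizer $x^*$, and satisfies $\bar x=y-\nabla\phi(y)/\rho$. The outer loop is thus the iteration of Lemma 5, with $\|e_t\|=\rho\|x^t-\bar x\|$.

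Take $T=O(k\log\Gamma)$ and $J=O(\log\Gamma)$. While the earlier errors are at most $1$, Lemma 5 bounds $\|y-x^*\|$ by a polynomial. By (2) and Markov's inequality, the next error is below any prescribed inverse polynomial, except with probability $1/(100T)$. A union bound, Lemma 5 and $\kappa$-smoothness give $f(x^T)-f(x^*)\le\varepsilon$.

*Rounding.* Apply the preceding analysis to the process in which the rounding error in $A^Tr$ is truncated to norm $\zeta$. There are polynomially many steps. By the moment bounds above and Markov's inequality, all iterates are polynomially bounded, except with probability $0.02$.

On this event the coefficient vectors $\alpha$ are polynomially bounded too. Indeed, an inner step takes a convex combination of two coefficient vectors and subtracts $\eta r$, and the outer momentum is below $1$. The rounding error in $A^Tr$ is at most the rounding unit times a polynomial in $\Gamma$ and the norms of these vectors. By induction over the steps, a small enough rounding unit keeps $r$ polynomially bounded, and neither truncation nor clipping occurs.

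The success probability exceeds $2/3$, and the number of AllReduces is $O(sk+sTJ)=O(sk\log^2\Gamma)$.

If $\kappa>s^3$, the workers AllReduce all of $AA^T$. They then run $O(\kappa\log\Gamma)$ gradient steps $\alpha\gets\alpha-\ell'(AA^T\alpha)/\kappa$ without communication. Rounding is handled in the same way. $\square$

## C Lower bound

### C.1 Proof of Theorem 2 from Theorem 3

We may assume $\kappa\le s^3$. Set $t=(\kappa/\sqrt s)^{2/5}\in[1,s]$ and

$$m=4\lfloor s/\log^{24}s\rfloor,\qquad k=\max\{\lceil\log s\rceil,\ \lfloor t/\log^{50}s\rfloor\}.$$

For large $s$ these satisfy the hypotheses of Theorem 3. They also satisfy $80\tau^8\sqrt m\,k^{5/2}\le\kappa$ and $mk\ge st/(2\log^{74}s)$.

Fix $b\in\{\pm1\}^{2k}$, and let $q_0=\lfloor s/(4k)\rfloor$ and $\beta=\sqrt{2\lambda/q_0}$. Give the first $k$ features to Alice and the other $k$ to Bob. The samples are as follows.

- For each row index $j\le3m$, take $(X_j,Y_j)$ with loss $z^2/2$ and $(X_j,-Y_j)$ with loss $-z^2/2$.
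- For each $i\le2k$, take $q_0$ copies of $\beta$ times the $i$-th coordinate vector, with loss $z^2/2-b_iz$.
- Add zero samples with zero loss until there are $s$ samples.

Assumption A1 holds. With $\tilde x=\beta x$,

$$f(x)=\frac{q_0}{s}\Big(\frac12\tilde x^TH\tilde x-b^T\tilde x\Big).$$

Suppose that $\|X\|,\|Y\|\le3\sqrt m$ and $\Phi\le4\Phi_0$. Then $H\succeq I/(4\Phi_0)$, so we can take $\mu=\lambda/(2s\Phi_0)$. Also $s\bar L\le36mk+4k\lambda\le40mk$. Hence $\bar L/\mu\le80\tau^8\sqrt m\,k^{5/2}\le\kappa$, which is A2.

Let $V=b^TH^{-1}b$. Since $H\preceq2I$, we have $V\ge k$ and $f(0)-f(x^*)=q_0V/(2s)\ge1/16$. An output of accuracy $\varepsilon=10^{-3}$ therefore satisfies

$$(\tilde x-H^{-1}b)^TH(\tilde x-H^{-1}b)\le16\varepsilon V .$$

By Cauchy–Schwarz, $|b^T\tilde x-V|\le0.13V$. The parties can compute $b^T\tilde x$ to within $0.01$ using $O(\log m)$ further bits.

For uniformly random $b$, the variable $V$ has mean $\Phi$ and variance at most $2\Phi^2$ [13]. Average $2000$ independent copies of $V$, estimating each by the median of a constant number of runs. With probability at least $0.85$, the result lies in $[0.77\Phi,1.26\Phi]$. Comparing the median of $O(\log m)$ such results with $1.4\Phi_0$ solves the problem of Theorem 3.

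Alice simulates the first worker and Bob simulates all the others. A learning protocol of cost $C$, cut off at $C$ bits on invalid inputs, thus gives a test of cost $O((C+\log m)\log m)$. Theorem 3 yields $C\ge st/\log^{77}s$, and $st=s^{4/5}\kappa^{2/5}$. $\square$

### C.2 The hard distribution

The rest of the paper proves Theorem 3. Assume that a protocol of cost $C\le mk/\tau$ exists. All $o(1)$ terms are uniform as $m\to\infty$, and *negligible* means smaller than every inverse power of $m$.

Let $O=(E_0,E_1,E_2)$ be a Haar orthogonal matrix of order $3m$, split into three blocks of $m$ columns. Let $Z,Z',W,W'$ be independent standard Gaussian $m\times k$ matrices. Put

$$X=E_0Z+E_1W,\qquad Y=E_0Z'+E_2W',$$

so that $\lambda M=Z^TZ'$. The protocol sees only $X$ and $Y$. Call this law $\mathbb P_0$, and define

$$\Omega=\{\|M\|<1\},\qquad\mathbb P=\mathbb P_0(\,\cdot\mid\Omega).$$

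Probabilities and entropies refer to $\mathbb P$ unless stated otherwise.

Given $Z'$, the event $\Omega$ is symmetric and convex in $(Z,W)$, and likewise with the parties exchanged. By Lemma 2, $\|X\|,\|Y\|\le3\sqrt m$ except with negligible probability. The same bound then holds for $Z,Z',W,W'$.

Fix the coins so that the protocol errs on a promised input with $\mathbb P$-probability at most $m^{-10}$. Let $\Pi$ be its transcript, including the answer. Each transcript corresponds to a product set of inputs, which gives the following property.

**(Rect)** Under $\mathbb P_0$, given $(O,\Pi)$, the pairs $(Z,W)$ and $(Z',W')$ are independent. The law of the first depends on $O$ only through $(E_0,E_1)$, and that of the second only through $(E_0,E_2)$.

Write $R=(I-MM^T)^{-1}$ and $R'=(I-M^TM)^{-1}$. These are the diagonal blocks of $H^{-1}$, and each has trace $\Phi/2$.

**Lemma 6.** $\mathbb P(\Phi>\Phi_0)\le48/\tau$.

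**Proof.** Fix a unit vector $a$. Under $\mathbb P_0$, given $Z'$, the vector $\psi=M^Ta$ is a nondegenerate centered Gaussian independent of $M_1=(I-aa^T)M$. The event $\Omega$ says that $\|M_1\|<1$ and

$$\varrho^2:=\psi^T(I-M_1^TM_1)^{-1}\psi<1.$$

On this event $a^TRa=1/(1-\varrho^2)$, by the Sherman–Morrison formula.

A centered Gaussian density decreases along rays, so $\mathbb P(\varrho\le t)\ge t^k$ for $0\le t\le1$. Hence $\mathbb P(a^TRa>t)\le k/t$ for $t\ge1$.

Now choose $a$ uniformly at random. By Lemma 3 and the Paley–Zygmund inequality, $a^TRa>\Phi/(4k)$ with conditional probability at least $1/12$. Therefore $\frac1{12}\mathbb P(\Phi>\tau k^2)\le\mathbb P(a^TRa>\tau k/4)\le4/\tau$. $\square$

### C.3 Directions in which the inputs can move

For an integer $r<m$, draw $w_1,w_2$ independently from the $\mathbb P_0$-conditional law of the row $W_{r+1}$ given $(O,\Pi,Z,W_{\le r})$. Set $g=w_1-w_2$. Define $g'$ in the same way on Bob's side, using an integer $r'$ and fresh randomness. These vectors are used only in the analysis.

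By (Rect), under $\mathbb P_0$ the pairs $(Z,g)$ and $(Z',g')$ are independent given $(O,\Pi)$. Put $\sigma=1/(\tau\sqrt k)$.

**Lemma 7.** One can choose $r$ and $r'$ so that the following statements hold, together with their versions with the parties exchanged.

(a) Let $e$ be a uniform unit vector in $(\operatorname{col}Z')^\perp$. Replacing $Z$ by $Z+\sigma eg^T$ changes the law of $(O,\Pi,Z,Z',g,g',e)$ by $o(1)$ in total variation.

(b) $\|g\|\ge\sqrt k/10$ with probability $1-o(1)$.

(c) If a matrix $T$ is a function of $(M,g')$, then $\|Tg\|\le\tau\|T\|_F$ except with negligible probability.

**Proof.** *A rotation symmetry.* Let $F$ be a uniformly random orthonormal basis of $(\operatorname{col}Z')^\perp$, with last column $e$. Set

$$Q=(E_0F,\ E_1),\qquad q=2m-k,\qquad\mathcal C_0=(Y,E_2,Z',F,M),\qquad\mathcal C=(\mathcal C_0,\Pi).$$

The variable $\mathcal C_0$ determines $\Omega$, $W'$ and $E_0Z'$. Given $\mathcal C_0$, the matrix $Q$ is a uniform orthonormal basis of the $q$-dimensional space $(\operatorname{col}E_2+\operatorname{col}Y)^\perp$. The matrix $Q^TX$ consists of $F^TZ$ stacked on $W$. It is standard Gaussian and independent of $Q$. The remaining part of $X$ is

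$$X-QQ^TX=E_0Z'(Z'^TZ')^{-1}Z'^TZ,$$

which is determined by $\mathcal C_0$.

It follows that $Q$ is independent of $X$ given $\mathcal C_0$. Hence, given $\mathcal C$, it is still uniform and independent of $X$. Let $z_1,\dots,z_q$ be the rows of $Q^TX$. Their differential entropies given $(\mathcal C,Q)$ are therefore unchanged by any fixed orthogonal recombination of the rows.

*Choice of $r$.* Let $h_j=h(z_j\mid z_{<j},\mathcal C,Q)$, and let $h_*$ be the entropy of a standard Gaussian in $\mathbb R^k$. Then

$$\Delta_j:=h_*-h_j=I(z_j;\Pi\mid z_{<j},\mathcal C_0,Q)\ge0,\qquad\sum_j\Delta_j\le C .$$

By exchangeability, $\Delta_j$ is nondecreasing. Put $j_0=m-k$, so that $q=j_0+m$ and $\Delta_{j_0+m/2}\le2C/m$. Some $j\in[j_0,\,j_0+m/2)$ therefore satisfies

$$h_j-h_{j+1}\le4C/m^2=o(1),\qquad\Delta_{j+1}\le2C/m=o(k).\tag{3}$$

Take $r=j-j_0$, so that $z_{j+1}=W_{r+1}$. Choose $r'$ symmetrically.

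The data $(\mathcal C,Q,z_{\le j})$ are equivalent to $(O,\Pi,Z,W_{\le r},Z',W',F)$, and they determine $\Omega$. By (Rect), $w_1$ and $w_2$ are independent samples from the $\mathbb P$-conditional law of $z_{j+1}$ given these data.

*Proof of (a).* Let $a=z_{j_0}=Z^Te$. Let $\mathcal F$ consist of $\mathcal C$, $Q$ and the rows $z_i$ with $i\le j$ and $i\ne j_0$. The rotation symmetry gives

$$h(a\mid\mathcal F)=h_j,\qquad h(a+\sigma w_1\mid\mathcal F)=h_j+\tfrac k2\log(1+\sigma^2),$$

$$h(a\mid w_1,\mathcal F)=h(a+\sigma w_1\mid w_1,\mathcal F)=h_{j+1}.$$

By (3) and $k\sigma^2=\tau^{-2}$, both $I(a;w_1\mid\mathcal F)$ and $I(a+\sigma w_1;w_1\mid\mathcal F)$ are $o(1)$.

Given $\mathcal F$, let $\pi,\pi',\chi$ be the laws of $a$, $a+\sigma w_1$ and $w_1$. All distances below are averaged over $\mathcal F$. By Pinsker's inequality, the laws of $(a,w_1)$ and $(a+\sigma w_1,w_1)$ are within $o(1)$ of $\pi\otimes\chi$ and $\pi'\otimes\chi$, respectively.

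So for $w\sim\chi$, the translate of $\pi$ by $\sigma w$ is within $o(1)$ of $\pi'$ on average. By the triangle inequality, translating $\pi$ by $\sigma$ times the difference of two independent samples from $\chi$ changes it by $o(1)$ on average.

Since $w_1,w_2$ are conditionally independent and identically distributed given $(\mathcal F,a)$, the law of $(a,w_1,w_2)$ is within $o(1)$ of $\pi\otimes\chi\otimes\chi$. Hence the laws of $(\mathcal F,a,g)$ and $(\mathcal F,a+\sigma g,g)$ are within $o(1)$ of each other.

Finally, $\mathcal F$ determines $O,\Pi,Z',e$ and the law from which $g'$ is drawn. Adding $\sigma g$ to $a$ with $\mathcal F$ fixed adds $\sigma eg^T$ to $Z$. This proves (a).

*Proof of (b).* The conditional law of $w_1$ has mean relative entropy $\Delta_{j+1}$ with respect to the standard Gaussian. Every ball of radius $\sqrt k/10$ has Gaussian measure at most $\exp(-k)$. Apply the data processing inequality to the indicator of the ball centered at $w_2$. This gives

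$$\mathbb P(\|g\|<\sqrt k/10)\le(\Delta_{j+1}+\log2)/k=o(1).$$

*Proof of (c).* Each triple $(M,g',w_i)$ has the law of $(M,g',W_{r+1})$. For an orthogonal matrix $U$, replacing $(E_1,W)$ by $(E_1U,U^TW)$ preserves $\mathbb P$. It also leaves $X$, $Y$, $\Pi$, $M$ and the law used to draw $g'$ unchanged.

We may therefore replace $w_i$ by $W^T\vartheta$, where $\vartheta$ is an independent uniform unit vector. When $\|W\|\le3\sqrt m$, Lemma 3 gives $\|Tw_i\|\le\frac\tau2\|T\|_F$ except with negligible probability. $\square$

### C.4 A trapped walk

Normalize $\hat g=g/\|g\|$ and $\hat g'=g'/\|g'\|$, and decompose

$$u=Z\hat g,\qquad v=Z'\hat g',\qquad Z_\perp=Z-u\hat g^T,\qquad Z'_\perp=Z'-v\hat g'^T .$$

Let $S_1,\dots,S_N$, with $N=m/4$, be uniformly random mutually orthogonal planes in $(\operatorname{col}Z'_\perp)^\perp$. Write $u_i,v_i$ for the projections of $u,v$ onto $S_i$. Define

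$$D=\big(O,\ \Pi,\ g,\ g',\ Z_\perp,\ Z'_\perp,\ Z_\perp'^{\,T}u,\ Z_\perp^Tv,\ S_1,\dots,S_N\big).$$

Under $\mathbb P_0$, the vectors $u$ and $v$ are independent given $D$. To see this, reveal the entries of $D$ in order. After $(O,\Pi)$, each entry depends on the unrevealed data of at most one party.

Expanding $Z^TZ'$ gives

$$M=M_D+\lambda^{-1}\langle u,v\rangle\,\hat g\hat g'^T,\tag{4}$$

where $M_D$ is a function of $D$. We call $\omega=(D,u,v)$ the *state*.

Let $G^+$ be the set of states in which $\Pi$ accepts, $\Phi\le4\Phi_0$ and $\|g\|,\|g'\|\ge\sqrt k/10$. Note that $G^+\subset\Omega$. Let $G\subset G^+$ be the subset on which, in addition,

$$\Phi\le2\Phi_0,\qquad\max_i\{\|u_i\|,\|v_i\|\}\le\tau,\qquad|g^TM\hat g'|\le\tau,\qquad g^TRg,\ g'^TR'g'\le\tau^2\Phi .\tag{5}$$

The second condition fails with negligible probability by Lemma 3, since $\|u\|,\|v\|\le3\sqrt m$ outside a negligible event. So do the last two, by Lemma 7(c). Correctness of the protocol, Lemma 6 and Lemma 7(b) now give

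$$\mathbb P(G)=1-o(1),\qquad\mathbb P(G^+\setminus G)\le2m^{-10}.\tag{6}$$

Start from $\omega_0\sim\mathbb P$ and perform steps $i=1,\dots,N$, obtaining states $\omega_1,\dots,\omega_N$. If $\|u_i\|>\tau$, step $i$ does nothing. Otherwise it resamples $u_i$ from its **$\mathbb P_0$-conditional law** given $D$, $u-u_i$ and the event $\|u_i\|\le\tau$.

The steps never look at $v$. Since $u$ and $v$ are independent given $D$ under $\mathbb P_0$, each step preserves the $\mathbb P_0$-law of the state. Let $\delta$ be the total displacement of $u$, and let $\mathcal E_i=\{\omega_0,\dots,\omega_i\in G\}$.

**Lemma 8.** For every $i\ge1$ and every set $\mathcal A$ of states, $\Pr(\mathcal E_{i-1},\ \omega_i\in\mathcal A)\le\mathbb P(\mathcal A)$. Moreover, $\Pr(\mathcal E_N)=1-o(1)$ and

$$\mathbb E\big[1_{\mathcal E_0}\langle\delta,v\rangle^2\big]=O(m/\tau^{12}).\tag{7}$$

**Proof.** We first show that a step from $G$ lands in $G^+$. Such a step fixes $D$ and changes $\langle u,v\rangle$ by at most $2\tau^2$. On $G$, both $\hat g^TR\hat g$ and $\hat g'^TR'\hat g'$ are at most $200\tau^3k$. By (4), the new matrix $H_{\rm new}$ satisfies

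$$\big\|H^{-1/2}(H_{\rm new}-H)H^{-1/2}\big\|\le2\cdot\frac{2\tau^2}{\lambda}\cdot200\tau^3k=800\tau^{12}\sqrt{k/m}\le\frac12 .$$

Thus $H_{\rm new}\succeq H/2$ and the new value of $\Phi$ is at most $4\Phi_0$, as claimed.

Suppose inductively that the law of $\omega_{i-1}$ restricted to $\mathcal E_{i-1}$ is dominated by $\mathbb P$, and hence by $\mathbb P_0/\mathbb P_0(\Omega)$. Step $i$ preserves the latter bound and produces a measure supported in $G^+\subset\Omega$. On $\Omega$ that bound equals $\mathbb P$. This proves the first assertion.

By (6), it follows that $\Pr(\mathcal E_0\setminus\mathcal E_N)\le2Nm^{-10}\le m^{-9}$.

On $\mathcal E_N$, both endpoints of the walk satisfy $|\hat g^TM\hat g'|\le10\tau/\sqrt k$. By (4),

$$|\langle\delta,v\rangle|\le20\tau\lambda/\sqrt k=20\sqrt m/\tau^6.$$

On $\mathcal E_0$ we always have $|\langle\delta,v\rangle|\le2\tau^2N$. Together these bounds give (7). $\square$

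### C.5 End of the proof of Theorem 3

Let $\bar u_i=\bar u_i(D,u-u_i)$ be the mean of the resampling law at step $i$, set to zero where that law is undefined. Let $\xi_i$ be the newly sampled $u_i$ minus $\bar u_i$, or zero if the step does nothing.

Given the initial $(D,u)$, the $\xi_i$ are martingale differences. They lie in orthogonal planes and have norm at most $2\tau$. Define

$$\xi=\sum_i\xi_i,\qquad B=\mathbb E[\xi\delta^T\mid D,u].$$

The conditional covariance of $\xi$ is at most $4\tau^2I$. By Cauchy–Schwarz, for every fixed vector $y$,

$$\|By\|^2\le4\tau^2\,\mathbb E[\langle\delta,y\rangle^2\mid D,u].$$

Sum this over an orthonormal basis, using $\|\delta\|^2\le4\tau^2N$. Then apply it with $y=v$, which is allowed because the walk does not look at $v$, and use (7). We obtain

$$\|B\|_F^2\le4\tau^4m,\qquad\mathbb E\big[1_G\|Bv\|^2\big]=O(m/\tau^{10}).\tag{8}$$

**Lemma 9.** With probability $1-o(1)$, $\operatorname{tr}B\ge m/(3200\tau^2)$.

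**Proof.** The projection of $\delta$ onto $S_i$ equals $\xi_i$ plus a vector determined before step $i$. Hence

$$\operatorname{tr}B=\sum_i\mathbb E[\|\xi_i\|^2\mid D,u].$$

Let $e_i$ be a unit vector in $S_i$ orthogonal to $v$, with a random sign. It is orthogonal to $\operatorname{col}Z'$. By rotation invariance of the planes, it is uniform on the unit sphere of $(\operatorname{col}Z')^\perp$, given $(O,\Pi,Z,Z',g,g')$. Given also $e_i$, the law of the planes depends only on $(Z',g',e_i)$.

Lemma 7(a) therefore shows that the shift $u\mapsto u+\sigma\|g\|e_i$ changes the $\mathbb P$-law of $(\omega,e_i)$ by $o(1)$. This shift fixes $D$, $u-u_i$ and $\bar u_i$. It adds $1$ to

$$t_i=\langle u_i-\bar u_i,\ e_i\rangle/(\sigma\|g\|).$$

Consequently,

$$\mathbb P(-\tfrac12\le t_i<\tfrac12)=\mathbb P(t_i<\tfrac12)-\mathbb P(t_i+1<\tfrac12)=o(1).$$

By Lemma 7(b), $\mathbb P(\|u_i-\bar u_i\|<1/(20\tau))=o(1)$. Lemma 8 transfers this bound to the state $\omega_i$, so $\Pr(\|\xi_i\|<1/(20\tau))=o(1)$ uniformly in $i$.

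By Markov's inequality, with probability $1-o(1)$ over $(D,u)$, the conditional expected number of such indices is at most $N/2$. In that case $\operatorname{tr}B\ge N/(800\tau^2)$. $\square$

We now move Bob's vector. Let $e'$ be a uniform unit vector in $(\operatorname{col}Z)^\perp$, and consider the shift

$$v\mapsto v+\sigma\|g'\|e'.$$

It fixes $Z'_\perp$ and $Z_\perp^Tv$, and hence $D$, $u$ and $B$. The planes depend only on $Z'_\perp$ and fresh randomness. By Lemma 7(a) for Bob, the shift therefore changes the law of $(\omega,e')$ by $o(1)$.

Consider the statistic $t=\langle Bv,e'\rangle$. By (8), $\mathbb E[1_Gt^2]=O(\tau^{-10})$, and so

$$\mathbb P(|t|\le\tau^{-4})=1-o(1).\tag{9}$$

The shift adds $\sigma\|g'\|\,e'^TBe'$ to $t$. Let $P_Z$ be the projector onto $\operatorname{col}Z$. Given $\omega$, the mean of $e'^TBe'$ is $(\operatorname{tr}B-\operatorname{tr}P_ZB)/(m-k)$, where

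$$|\operatorname{tr}P_ZB|\le\sqrt k\,\|B\|_F\le2\tau^2\sqrt{km}=o(m/\tau^2).$$

Its variance is $O(\tau^4/m)$, by Lemma 3 and (8). Lemma 9 thus gives $e'^TBe'\ge1/(4000\tau^2)$ with probability $1-o(1)$. Also $\sigma\|g'\|\ge1/(10\tau)$ with probability $1-o(1)$, by Lemma 7(b).

So with probability $1-o(1)$, the shift increases $t$ by at least $1/(40000\tau^3)$, which exceeds $2\tau^{-4}$ for large $m$. The event in (9) has probability $1-o(1)$ before the shift and $o(1)$ after it. This contradicts the total variation bound and proves Theorem 3. $\square$
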